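# Lifshitz Tails in the Many-Orbital Wegner Model: the Instanton and its Prefactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tail of the integrated density of states of Wegner's Gaussian $N$-orbital model on $\mathbb Z^d$, up to a factor $1+o(1)$. The variance profile is translation invariant, irreducible, of finite range and positive on site. The energy is fixed outside the band, and $N\to\infty$. In every dimension and in all three classical ensembles, the tail is governed by a localized solution of the saddle point equation. When the solutions of least action are nondegenerate, the prefactor is an explicit product of two spectral determinants, with the powers dictated by replica symmetry breaking. The least action vanishes at the band edge with exponent $(6-d)/4$ for $d<6$, and stays positive for $d\ge6$.

## I. Introduction

A disordered conductor has a small number of states outside its band. Since the 1960s they have been attributed to rare fluctuations of an optimal shape [1]. Cardy, and Brézin and Parisi [2], described such a fluctuation as an instanton of a replica field theory and obtained the prefactor from a Gaussian integral around it. These calculations are formal, and the prefactor has since been disputed and revised [3].

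Kamenev and Mézard [4] showed how saddle points with broken replica symmetry enter the $\sigma$-model of a disordered metal. Each contributes the volume of a coset space, continued to zero replicas, times a power of a spectral determinant. They derived the oscillatory level correlations in this way, and recalled that for random matrices such saddle points also give the tails of the spectrum. They left open the role of these saddle points in the theory of localization. Their saddle points are uniform in space, as is appropriate for a finite grain. In an infinite sample one needs localized ones.

Sharp tails are known for a single Gaussian matrix [5] and for exactly solvable wires [6]. For Wegner's orbital model [7] and for band matrices there are rigorous bounds and regularity results for the density of states [8]. The closest results are the large deviation principles of Husson, and of Ducatez, Guionnet and Husson [9], for the top eigenvalue of a matrix with a variance profile. For a fixed finite set of sites they give the exponential rate, without the prefactor.

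Here we treat the infinite lattice. Under the assumptions of Section II A, and for every fixed $E$ above the band, we prove that the number of states per site above $E$ is

$$
\mathcal N(E)=(C+o(1))\,N^{\theta-\beta/2}(\ln N)^k\,e^{-\beta N I(E)/2},\qquad N\to\infty .
$$

Here $\beta=1,2,4$ is the Dyson index, $C>0$, and $I(E)$ is the action of an instanton. If the instantons are nondegenerate, then $\theta=k=0$ and $C$ is given by Eq. (17). We prove nondegeneracy far from the band when the on-site variance is strictly the largest. We also exhibit a chain for which $\theta=1/2$ at every energy. To our knowledge, neither the rate nor the prefactor had been established for this model in infinite volume.

The proof uses no replicas. We count eigenvectors by the Kac–Rice formula, as is done for critical points of random landscapes [10]. This gives an exact integral over potentials $r$ for which a classical lattice operator $r-S$ has a zero mode. A similar change of variables appears in Ref. [11]. The key step is a lower bound for the action of $r$ by the actions of two fields, one of which must cross a mountain pass. This bound locates the global minima. We evaluate the integral on a torus of side $\ln^2N$, and show that a larger volume does not change the answer.

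Section II constructs the instantons and analyses the integral. Section III states and proves the main theorem, and studies the band edge and the far tail. Section IV compares the result with the replica calculation. The Appendix computes the average of a determinant.

## II. The orbital model and its saddle points

### A. Preliminaries

Let $s:\mathbb Z^d\to[0,\infty)$ be even and finitely supported, with $\sum_xs(x)=1$ and $s(0)>0$. Assume that its support generates $\mathbb Z^d$. Put $S_{xy}=s(x-y)$ and

$$b=\beta N/2 .$$

The Hermitian matrix $H_{xi,yj}$, $1\le i,j\le N$, has real, complex or quaternion entries for $\beta=1,2,4$. They are centred Gaussians, independent up to symmetry. Each real component of an off-diagonal entry has variance $S_{xy}/2b$. Diagonal entries are real, with variance $S_{xx}/b$. For $\beta=4$ a Kramers pair counts as one eigenvalue, also in traces and determinants.

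Let $\mathcal N_L(E)$ be the mean number of eigenvalues above $E$, per site, on the torus of side $L$. Its limit $\mathcal N(E)$ as $L\to\infty$ is the usual integrated density of states, counted from above. For $N\to\infty$ the band is $[-2,2]$. We fix $E>2$ and define

$$m+m^{-1}=E,\quad 0<m<1,\qquad \ell=\tfrac12m^2-\ln m .$$

Then $d\ell/dE=m$.

Angular brackets denote disorder averages and $(\cdot,\cdot)$ is the scalar product over sites. Functions of the site are identified with diagonal matrices. Positive constants $c,C$ may depend on $s,\beta,E$. Most of the work is done on the torus $\Lambda$ of side $R$, where

$$R=\lfloor\ln^2N\rfloor,\qquad K=|\Lambda|=R^d,\qquad \Delta=\det\nolimits_\Lambda(1-m^2S).$$

To compare functions on $\Lambda$ and on $\mathbb Z^d$, we identify $\Lambda$ with a cube centred at the origin.

### B. Saddle points

The saddle point equation is $g^{-1}=E-Sg$. Its uniform solution $g=m$ gives the semicircle law. With $g=m(1+u)$ it becomes

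$$\frac{u}{1+u}=m^2Su ,\tag{1}$$

which is the stationarity condition for

$$J(u)=\sum_x\big[u_x-\ln(1+u_x)\big]-\frac{m^2}2(u,Su).\tag{2}$$

An *instanton* is a positive solution $u\in\ell^2(\mathbb Z^d)$ of least action. We construct instantons by Nehari's method and concentration compactness [12].

For $v\ge0$ write $J=J_1+\frac12J_2$, where

$$J_1(v)=\sum_xj(v_x),\qquad j(t)=\int_0^t\frac{z^2\,dz}{2(1+z)^2},\qquad J_2(v)=\sum_x\frac{v_x^2}{1+v_x}-m^2(v,Sv).$$

For $v\neq0$, the function $t^{-2}J_2(tv)$ decreases strictly from a positive to a negative value. Its zero is the point where $J(tv)$ is maximal. Hence we may define

$$I=\inf\{J_1(v):v\ge0,\ v\ne0,\ J_2(v)\le0\}=\inf_{v\ge0,\,v\neq0}\ \max_{t>0}J(tv)\tag{3}$$

on $\mathbb Z^d$, and $I_\Lambda$ in the same way on $\Lambda$. Since $\|S\|\le1$, any admissible $v$ with $J_1(v)\le C$ satisfies

$$m^{-2}-1\le\|v\|_\infty\le C',\qquad(1-m^2)\|v\|_2^2\le\sum_xv_x^3\le C'J_1(v).\tag{4}$$

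**Lemma 1.**

(a) The minimizers of (3) are the instantons. They form a nonempty set, compact in $\ell^2$ modulo translations.

(b) $I_\Lambda\to I$ as $R\to\infty$. Suppose $v_\Lambda\ge0$ is nonzero, $J_2(v_\Lambda)=0$ and $J_1(v_\Lambda)\to I$. Then translates of $v_\Lambda$ converge in $\ell^2$ to an instanton along a subsequence.

(c) $I$ is continuous in $E$. For $E\le E'$ in a compact subset of $(2,\infty)$, one has $I_\Lambda(E')\ge I_\Lambda(E)+c(E'-E)$.

*Proof.* Finitely supported test functions give $\limsup I_\Lambda\le I$. Take a nonzero sequence with $J_2(v_\Lambda)=0$ and $J_1(v_\Lambda)-I_\Lambda\to0$, and move its maximum to the origin. By (4), a subsequence converges pointwise to some $u\ne0$. Choose slowly growing cubes on which $v_\Lambda$ converges to $u$ in $\ell^2$. Let $v^o$ be the part outside these cubes. Then

$$J_i(v_\Lambda)=J_i(u)+J_i(v^o)+o(1),\qquad i=1,2.$$

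If $J_2(u)>0$, then $v^o$ is admissible and $J_1(v^o)\ge I_\Lambda$. This contradicts $J_1(u)>0$. So $J_2(u)\le0$ and $J_1(u)\ge I$.

It follows that $I_\Lambda\to I$, that $u$ is a minimizer with $J_2(u)=0$, and that $J_1(v^o)$ and $J_2(v^o)$ tend to zero. The first limit gives $\|v^o\|_\infty\to0$. Then $J_2(v^o)\ge c\|v^o\|_2^2$, so $v^o\to0$ in $\ell^2$. The same argument applies to minimizing sequences on $\mathbb Z^d$.

A minimizer $u$ minimizes $\max_tJ(tv)$, whose gradient at $u$ is $J'(u)$. So (1) holds where $u_x>0$, and $-(Su)_x\ge0$ where $u_x=0$. Irreducibility forces $u>0$. Conversely, every positive $\ell^2$ solution has $J_2=0$. This proves (a) and (b).

By (4), $(v,Sv)\ge s(0)\|v\|_\infty^2\ge c$ for admissible $v$. The second formula in (3) then gives the inequality in (c). For continuity, note that $t^{-2}J_2(tu)$ has derivative at most $-c$ near $t=1$. An instanton at $E'$ therefore becomes admissible at $E$ after multiplication by $1+O(|E-E'|)$. ∎

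For an instanton put $r=[m^2(1+u)]^{-1}$, and let $\mathcal M$ be the set of these potentials. Equation (1) says that $u$ is the ground state of $r-S$, with eigenvalue zero. The essential spectrum starts at $m^{-2}-1>0$, so $u$ decays exponentially. Multiplying (1) by $1+u$ and summing gives

$$m^2(u,Su)=(1-m^2)\|u\|_1 .\tag{5}$$

### C. Integral representation

For a unit vector $\psi$ on $\Lambda$, let $q_x$ be its squared norm on the site $x$. If $q>0$, put $r=Sq/q$. By the Perron–Frobenius theorem, $q\mapsto r$ is a bijection onto

$$\Sigma=\{r:\ r-S\ge0,\ \det(r-S)=0\}.$$

A prime on a matrix or a vector will denote deletion of the site $0$. We use $r'$ as coordinates on $\Sigma$ and put $D_0=\det(r-S)'$. On $\Sigma$,

$$r_x\ge s(0),\qquad r+S\ge2s(0),\qquad\operatorname{adj}(r-S)=D_0\,qq^T/q_0^2 .\tag{6}$$

The second bound follows by subtracting $(|v|,(r-S)|v|)\ge0$ from $(v,(r+S)v)$.

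Define the action

$$
\begin{aligned}
\Phi(r)&=\sum_x\ln r_x+E^2\big(1,(r+S)^{-1}1\big)-K-2K\ell\\
&=\sum_x\big[\ln(m^2r_x)+1-m^2r_x\big]+\big(a,(r+S)^{-1}a\big),\qquad a=m^{-1}-mr .
\end{aligned}\tag{7}
$$

The two forms agree because $E1=m(r+S)1+a$. The second form also makes sense on $\mathbb Z^d$, for $r-m^{-2}\in\ell^2$.

Let $H_\perp$ be the restriction of $H$ to $\psi^\perp$, and set

$$Z(r)=e^{-2bK\ell}\big\langle|\det(E-H_\perp)|^\beta\ \big|\ H\psi=E\psi\big\rangle .$$

**Lemma 2.** The mean density of eigenvalues on $\Lambda$ is exactly

$$\nu(E)=c_N\int_\Sigma dr'\ \frac{q_0^{\beta-1}\prod_xr_x^{\beta/2}}{\det(r+S)^{1/2}\,D_0^{(\beta+1)/2}}\ Z(r)\,e^{-b\Phi(r)},\tag{8}$$

where $c_N=\Gamma(\beta/2)\,\pi^{-1/2}\,b^{(1-\beta)/2}\big(b^be^{-b}/\Gamma(b)\big)^K$.

*Proof.* Almost surely the spectrum is simple and no component of an eigenvector vanishes. Indeed, this says that the Hankel determinants of the moments $(H^n)_{xi,xi}$ are nonzero. They are polynomials in the entries, and they are nonzero for distinct diagonal entries joined weakly along a spanning tree.

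We use the Kac–Rice formula [13]. It applies to a smooth Gaussian field with nondegenerate one-point laws and almost surely nondegenerate zeros. The intensity of zeros is the density of the field at zero, times the conditional mean of the absolute Jacobian. Here the field is $(H-E)\psi\in\mathbb R\psi\oplus\psi^\perp$. Its arguments are $E$ and a point $\psi$ of projective space with $q>0$. The Jacobian is $|\det(E-H_\perp)|^\beta$.

The law of $H$ is invariant under rotations within each site. So we may take $\psi=\sum_x\sqrt{q_x}\,e_{x1}$. The angular integration leaves the measure

$$\Gamma(\beta/2)\,\pi^{bK-\beta/2}\,\Gamma(b)^{-K}\prod_xq_x^{b-1}\,dq'.$$

Separate the first orbital of every site:

$$H=\begin{pmatrix}A&B^\dagger\\B&H_1\end{pmatrix}.$$

The condition $H\psi=E\psi$ reads $A\sqrt q=E\sqrt q$ and $B\sqrt q=0$. The left sides consist of the following independent Gaussian vectors.

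- On each site $x$, the vector $B\sqrt q$ has $\beta(N-1)$ real components of variance $r_xq_x/2b$.
- The real part of $A\sqrt q$ has covariance $q^{1/2}(r+S)q^{1/2}/2b$.
- Each of its $\beta-1$ imaginary parts has covariance $q^{1/2}(r-S)q^{1/2}/2b$, on the complement of $\sqrt q$.

By (6), the nonzero eigenvalues of $q^{1/2}(r-S)q^{1/2}$ have product $D_0q_0^{-2}\prod_xq_x$. Multiplying the Gaussian densities gives the integrand of (8), with $dq'/\prod_xq_x$ in place of $dr'/D_0$.

Finally put $t_x=\ln(q_x/q_0)$. Then $dq'/\prod_xq_x=dt'$ and $\partial r/\partial t=-q^{-1}(r-S)q$. Hence $dt'=dr'/D_0$. ∎

The conditioning leaves $H_1$ unchanged and independent of $A$ and $B$. Put

$$V=q^{-1/2}Sq^{1/2},\qquad y=E(r+S)^{-1}1=m+(r+S)^{-1}a .$$

Gaussian regression gives the conditional mean $\langle A\rangle=yV+V^Ty$. The rows of $B$ stay independent and centred. A row on site $x$ has covariance

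$$N^{-1}\big(S_{xz}\delta_{zw}-V_{xz}V_{xw}/r_x\big).\tag{9}$$

Summing over $x$ shows that $V^Tr^{-1}V\le1$, so $\|V\|^2\le\max_x r_x$.

### D. Saddle point action

At $r=[m^2(1+u)]^{-1}$, with $u$ a positive solution of (1), one checks that

$$q=u/\|u\|_1,\qquad y=m+mu/2,\qquad\Phi(r)=J(u).\tag{10}$$

We now show that the instantons give the global minima of $\Phi$.

**Lemma 3.** $\min_\Sigma\Phi=I_\Lambda$. If $\Phi(r_\Lambda)\to I$ as $R\to\infty$, then translates of $r_\Lambda$ approach a point of $\mathcal M$ in $\ell^2$ along a subsequence.

*Proof.* For real $t$ define

$$\bar y=(r^{-1}+t^2q^2)^{1/2},\qquad g^t=\bar y+tq=m(1+u^t).$$

Then $g^tg^{-t}=r^{-1}$ and $(\bar y,r\bar y)=K+t^2(q,Sq)$. Insert the bound

$$E^2(1,(r+S)^{-1}1)\ge2E(1,\bar y)-(\bar y,(r+S)\bar y)$$

into (7). The result is

$$\Phi(r)\ge J(u^t)+J(u^{-t})\qquad\text{for all }t .\tag{11}$$

Let $v^t\ge0$ and $w^t\ge0$ be the positive and negative parts of $u^t$. Since $S$ has nonnegative entries,

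$$J(u^t)\ge J(v^t)+\tfrac12(1-m^2)\|w^t\|_2^2 .$$

For $t\le0$ we have $S\le r\le(g^t)^{-2}$. Hence $m^2(v^t,Sv^t)\le\sum_x(v_x^t)^2/(1+v_x^t)^2$, and so $J_2(v^t)\ge0$. On the other hand, $J_2(v^t)\to-\infty$ as $t\to+\infty$.

Choose $t=\inf\{\tau:J_2(v^\tau)<0\}\ge0$. Then $J_2(v^t)=0$, and $v^t\ne0$ by the lower bound in (4). Therefore

$$\Phi(r)\ge J_1(v^t)+J_1(v^{-t})+\tfrac12J_2(v^{-t})+\tfrac12(1-m^2)\big(\|w^t\|_2^2+\|w^{-t}\|_2^2\big).$$

The first term is at least $I_\Lambda$, and the others are nonnegative. By (10), a minimizer of (3) on $\Lambda$ gives equality.

If $\Phi\to I$, all the other terms tend to zero. As in Lemma 1, this forces $v^{-t}\to0$ and $w^{\pm t}\to0$ in $\ell^2$. By Lemma 1(b), translates of $v^t$ converge to an instanton along a subsequence. Since $r=1/(g^tg^{-t})$, the claim follows. ∎

**Lemma 4.** The part of (8) with $\Phi\ge\alpha$ is at most $\exp[-b\alpha+(\ln N)^C]$. This holds uniformly for bounded $\alpha\geq 0$ and for $E$ in compact subsets of $(2,\infty)$.

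*Proof.* Let $\rho=\max_x r_x\ge1$, and let $f(t)=\ln\max(|E-t|,\varepsilon)$ as in the Appendix. The matrix $H_1$ is a compression of $H_\perp$ of codimension $K-1$. Interlacing gives

$$|\det(E-H_\perp)|\le e^{\operatorname{tr}f(H_1)}\,(2+\|H\|)^{CK}.\tag{12}$$

The conditional mean of $H$ has norm at most $C\sqrt{K\rho}$, and conditioning reduces its covariance. By (A2) and the Cauchy–Schwarz inequality, $Z(r)\le(N\rho)^{CK}$.

The matrix $q^{-1}(r-S)q$ is a graph Laplacian with weights $S_{xy}q_y/q_x\ge S_{xy}^2/\rho$. The matrix-tree theorem gives $D_0\ge(c/\rho)^K$. So the whole factor multiplying $e^{-b\Phi}$ in (8) is at most $(N\rho)^{CK}$.

Also $\Phi\ge\ln\rho-CK$. Use $e^{-b\Phi}\le e^{-(b-b_0)\alpha}e^{-b_0\Phi}$, where $b_0$ is a large multiple of $K$. The remaining integral converges and is at most $\exp(\ln N)^C$. ∎

Integrating over energies, and using (A1) for the very large ones, we obtain

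$$\mathcal N_R(E)\le\exp\big[-bI_\Lambda(E)+(\ln N)^C\big].\tag{13}$$

### E. Quadratic fluctuations

Fix $r^*\in\mathcal M$. Zero is a simple isolated eigenvalue of $r^*-S$, and its eigenvector does not vanish at the origin. Hence $(r^*-S)'\ge c$. A partition of unity on the scale $R$ carries this bound over to $\Lambda$. It persists in a fixed $\ell^2$ ball around $r^*$.

In this ball put $G'=[(r-S)']^{-1}$. Then

$$r_0=S_{00}+\sum_{x,z\ne0}S_{0x}G'_{xz}S_{z0},\qquad \frac{q_x}{q_0}=\sum_{z\ne0}G'_{xz}S_{z0}.$$

Thus $\Phi$ is analytic in $r'$, both on $\mathbb Z^d$ and on $\Lambda$. Its derivatives are bounded uniformly in $R$. Its gradient is

$$\partial\Phi/\partial r_x=\kappa_x-\kappa_0(q_x/q_0)^2,\qquad\kappa=r^{-1}-y^2 .$$

By (10), $\kappa=-m^2u^2/4$ at $r^*$, so the gradient vanishes there.

The Hessian $\mathcal H$ equals $-r^{-2}+2y(r+S)^{-1}y$, restricted to $x\neq0$, plus terms that carry factors $q/q_0$. Far from the origin it approaches

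$$\mathcal H_0=m^4\,\frac{1-m^2S}{1+m^2S}\ \ge c .$$

Call a kernel *localized* if it is bounded by $Ce^{-c(|x|+|z|)}$. The inverses $G'$ and $(r+S)^{-1}$ decay exponentially off the diagonal, as their Neumann series show. Suppose that $r-m^{-2}$ decays exponentially. The resolvent identity then gives three facts.

- The functions $y-m$ and $q/q_0$ decay exponentially.
- The kernel $\mathcal H-\mathcal H_0$ is localized, uniformly in $R$.
- Passing from $\mathbb Z^d$ to $\Lambda$ changes this kernel, $\Phi$ and $\nabla\Phi$ by $O(e^{-cR})$.

In particular, there is a finite set $X\not\ni0$ such that, at $r^*$, $\mathcal H\ge c$ on vectors that vanish on $X$. Write $r'=(\xi,\eta)$ with $\xi=r|_X$. After shrinking the ball, $\Phi$ is uniformly convex in $\eta$.

**Lemma 5.** For $\xi$ near $r^*|_X$, the local minimum over $\eta$ on $\mathbb Z^d$ is attained at a point $\eta(\xi)$, where $\eta(\xi)-m^{-2}$ decays exponentially, uniformly in $\xi$. The minimal value $\varphi(\xi)$ is real analytic. It satisfies $\varphi\ge I$, with equality exactly at points of $\mathcal M$. On $\Lambda$, the minimizer and the minimum differ from these by $O(e^{-cR})$.

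*Proof.* Use the space $\ell^2$ with weight $e^{\epsilon|x|}$. For small $\epsilon$, the gradient is an analytic map of $r'-m^{-2}$ in this space. The operator $\mathcal H_{\eta\eta}$ is invertible there, because it is positive definite with an exponentially decaying kernel. The analytic implicit function theorem gives $\eta(\xi)$ and $\varphi$.

On $\Lambda$, the $\eta$-gradient at this point is $O(e^{-cR})$. Uniform convexity gives the last assertion. Letting $R\to\infty$ in Lemma 3, and using (10), gives $\varphi\ge I$ and the case of equality. ∎

Finitely many such charts cover $\mathcal M$ up to translations. With Lemma 3 this gives $I_\Lambda=I+O(e^{-cR})$.

Łojasiewicz's inequality [14] bounds a nonnegative analytic function from below, locally, by a constant times a power of the distance to its zero set. Apply it to $\varphi-I$. For large $N$, and up to translations,

$$\Phi(r)\le I+N^{-1/2}\quad\Longrightarrow\quad r\text{ is within }N^{-c}\text{ of a point of }\mathcal M\text{ in one of the charts.}\tag{14}$$

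It remains to relate $\mathcal H$ to the Hessian $J''(u)=(1+u)^{-2}-m^2S$.

**Lemma 6.** At a point (10), $\ker\mathcal H$ and $\ker J''(u)$ have the same dimension. On $\Lambda$, with $g=m(1+u)$,

$$(mu_0)^2\,D_0\,\det(r+S)\,|\det\mathcal H|=2\Delta\,|\det(1-g^2S)| .\tag{15}$$

*Proof.* Consider the following function of three unconstrained fields:

$$\Psi(r,y,p)=\sum_x(\ln r_x+2Ey_x)-(y,(r+S)y)+(p,(r-S)p).$$

It is stationary at the values (10) with $p=mu/2$. We reduce its Hessian in two ways.

First eliminate $r$. Its block is $-r^{-2}$, and stationarity gives $r^{-1}=y^2-p^2$. Up to a constant, what remains is the sum of the actions (2) of the two fields $y+p$ and $y-p$. Their values are $g$ and $m$, and their Hessians are $g^{-2}-S$ and $m^{-2}-S$. The absolute determinant is therefore $4^K\Delta|\det(1-g^2S)|$.

Alternatively, eliminate $y$ and $p'$. Their blocks are $-2(r+S)$ and $2(r-S)'$. Up to a constant, what remains is $\Phi+p_0^2\sigma$, where $\sigma$ is the deviation of $r_0$ from its value on $\Sigma$. The pair $(\sigma,p_0)$ contributes $4p_0^2$. The absolute determinant is therefore $2^{2K-1}(mu_0)^2D_0\det(r+S)|\det\mathcal H|$.

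This proves (15). Both reductions invert only boundedly invertible blocks. So they also identify the kernels, including on $\mathbb Z^d$. ∎

### F. The conditioned determinant

**Lemma 7.** Let $r$ be as in (14), and let $u$ be the nearby instanton. Uniformly in such $r$, and for energies within $N^{-2/3}$ of $E$,

$$Z(r)=(1+o(1))\,\Delta^{1-\beta/2}\left[\frac{D_0}{m\|u\|_1\,q_0^2\prod_xr_x}\right]^\beta .$$

*Proof.* The Schur complement formula gives

$$\det(E-H_\perp)=\det(E-H_1)\,\det M_\perp,\qquad M=E-A-B^\dagger(E-H_1)^{-1}B .$$

Here $M\sqrt q=0$, and $M_\perp$ is the restriction of $M$ to the complement of $\sqrt q$.

Use (9), (A4) and the concentration of Gaussian linear and quadratic forms. Outside an event of probability $e^{-cN^{1/3}}$,

$$M=m^{-1}-yV-V^Ty+mV^Tr^{-1}V+O(N^{-c})$$

in operator norm. By (12) and (A2), the exceptional event contributes at most $N^{CK}e^{-cN^{1/3}}$ to $Z$. This is negligible, since the claimed value is at least $e^{-CK}$.

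Put $\lambda=m\|u\|_1$. By (10) and (14),

$$y=m+\lambda q/2+O(N^{-c}),\qquad (mr)^{-1}=m+\lambda q+O(N^{-c}).$$

Since $qV=V^Tq$, the matrix factorizes:

$$M=M^\flat+O(N^{-c}),\qquad M^\flat=m^{-1}(1-m^2V^T)(1-r^{-1}V).$$

We check that the error does not affect the determinant. The first bracket has a bounded inverse, because $\|m^2V\|\le m+o(1)$. The second has kernel $\sqrt q$. With the site $0$ deleted, its inverse has entries $G'_{xz}(q_z/q_x)^{1/2}r_z$.

The maximum principle for $x\mapsto G'_{xz}/q_x$ gives $G'_{xz}q_z/q_x\le G'_{zz}\le C$. Also $0\le G'_{xz}\le C$. Taking the geometric mean shows that the entries are bounded. Hence $\|M^\flat v\|\ge c\|v\|/K$ for $v\perp\sqrt q$, and $\|M_\perp^{-1}\|\le CK$. As $K$ is only a power of $\ln N$,

$$|\det M_\perp|=(1+o(1))\,|\operatorname{tr}\operatorname{adj}M^\flat| .$$

Using (6) and $(1-m^2S)^{-1}1=(1-m^2)^{-1}1$, one finds

$$\operatorname{tr}\operatorname{adj}M^\flat=m^{1-K}\Delta\,\frac{D_0}{q_0^2\prod_xr_x}\,\frac{(q,Sq)}{1-m^2}.$$

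By (5), $m(q,Sq)/(1-m^2)=(1+o(1))/\lambda$. Multiplying the $\beta$-th power by (A3) proves the lemma. ∎

## III. Density of states

### A. The three ensembles

For an instanton $u$, define a longitudinal and a transverse spectral determinant:

$$
\begin{aligned}
\mathcal D_L(u)&=\det\Big[\big(1-m^2(1+u)^2S\big)\big(1-m^2S\big)^{-1}\Big],\\
\mathcal D_T(u)&=-\frac{d}{dz}\det\Big[\big(1-zm^2(1+u)S\big)\big(1-zm^2S\big)^{-1}\Big]_{z=1}.
\end{aligned}
$$

These are Fredholm determinants on $\ell^2(\mathbb Z^d)$, since $u$ is summable. The derivative removes the zero mode $u$. We call $u$ *nondegenerate* if $\mathcal D_L(u)\ne0$, that is, if $J''(u)$ is invertible.

**Theorem.** Let $d\ge1$, let $s$ be as in Section II A, and fix $E>2$. There are a rational $\theta\ge0$ and an integer $k\ge0$ such that, for each $\beta=1,2,4$ and some $C_\beta>0$,

$$\mathcal N(E)=(C_\beta+o(1))\,N^{\theta-\beta/2}(\ln N)^k\,e^{-\beta NI(E)/2}\qquad(N\to\infty).\tag{16}$$

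If all instantons are nondegenerate, there are finitely many modulo translations, and

$$\mathcal N(E)=(1+o(1))\,\frac{\Gamma(\beta/2)}{2\pi}\sum_{u\bmod\mathbb Z^d}\frac1{\sqrt{|\mathcal D_L(u)|}}\left[\frac{2\,\mathcal D_T(u)}{\beta N(1-m^2)\|u\|_1}\right]^{\beta/2}e^{-\beta NI(E)/2}.\tag{17}$$

Both formulas also hold for $\mathcal N_L(E)$, uniformly in $L\ge\ln^2N$.

We first prove the formulas for $\mathcal N_R(E+O(N^{-2}))$. Section III B then removes the restriction on the volume.

*Restricting the integral.* We must integrate $\nu(E')/K$ over $E'$. The range $E'>E+N^{-2/3}$ contributes at most $e^{-bI-cN^{1/3}}$. This follows from (13), Lemma 1(c) and $I_\Lambda=I+O(e^{-cR})$.

In the remaining range, $\Phi$ differs from its value at $E$ by $O(KN^{-2/3})$, uniformly on $\Sigma$. By Lemma 4 we may therefore restrict $r$ to the region (14). In that region

$$\partial_E\Phi=2\sum_x(y_x-m)=m\|u\|_1+o(1),\qquad\partial_E^2\Phi=O(K).$$

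The energy integral thus gives the factor $(1+o(1))/(bm\|u\|_1)$.

*Removing the translations.* In the $i$-th chart choose a cutoff of product form. The first factor is a smooth function $\omega_i(\xi)\ge0$ of small support, positive at the centre. The second is a Lipschitz cutoff in $\eta$, equal to one near $\eta(\xi)$.

By compactness, finitely many cutoffs can be chosen so that the sum of all their translates is bounded above and below near $\mathcal M$. Dividing by this sum gives a partition of unity. The measure in (8) is translation invariant, so the translates supply a factor $K$.

*The Gaussian integral.* Insert Lemma 7 into (8) and integrate over $\eta$. Distances larger than $N^{-2/5}$ from the minimum are negligible, by uniform convexity. At smaller distances the cubic term of $b\Phi$ is $O(N^{-1/5})$.

Each matrix whose determinant appears has a bounded inverse and is Lipschitz in $r$. Moving $r$ to the nearby point of $\mathcal M$ therefore changes the determinants by a factor $1+O(KN^{-c})$. The amplitude at that point is

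$$\mathcal B=\frac{\Delta^{1-\beta/2}\,D_0^{(\beta-1)/2}}{(mu_0)^{1+\beta}\,\prod_xr_x^{\beta/2}\,\big[\det(r+S)\det\mathcal H_{\eta\eta}\big]^{1/2}}.\tag{18}$$

Divide $\prod_xr_x$, $D_0$, $\det(r+S)$ and $\det\mathcal H_{\eta\eta}$ by their uniform counterparts, which are $m^{-2K}$, $m^{-2K}\Delta$, $\det(m^{-2}+S)$ and $\det\mathcal H_0$. In (18) these counterparts cancel exactly against $\Delta^{1-\beta/2}$.

Each resulting ratio is the determinant of one plus a localized kernel. To see this for the two minors, replace the deleted rows and columns by those of the identity. So each ratio converges to a positive Fredholm determinant. Thus $\mathcal B$ converges uniformly to a positive continuous function on the zero set of $\varphi_i-I$.

Stirling's formula for $c_N$ now gives

$$\mathcal N_R=(1+o(1))\frac{\Gamma(\beta/2)}{\sqrt2\,\pi}\,b^{-\beta/2}e^{-bI}\sum_i\Big(\frac b{2\pi}\Big)^{|X_i|/2}\int\omega_i\,\mathcal B_i\,e^{-b(\varphi_i-I)}\,d\xi .\tag{19}$$

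Here $\mathcal B_i$ is the limit of $\mathcal B$ divided by the sum of the cutoffs, extended to a positive continuous function of $\xi$. Each term of the sum is at least $c$, because $\varphi_i-I$ vanishes to second order at the centre of the chart. The parts discarded above are therefore negligible.

*The general case.* We use the following consequence of the resolution of singularities [15]. Let a nonnegative analytic phase vanish at a point, and let a smooth amplitude have sufficiently small support around that point. Then the Laplace integral has an asymptotic expansion in terms $b^{-\alpha}(\ln b)^k$. The exponents $\alpha$ run through finitely many rational arithmetic progressions, and $k$ is a bounded nonnegative integer.

For the amplitude $\omega_i$ the expansion has a nonzero leading term, by the lower bound just noted. A smooth positive factor changes only the leading coefficient. Uniform approximation extends this to the continuous factor $\mathcal B_i$. This proves (16). The exponents depend only on $\omega_i$ and $\varphi_i$, and so not on $\beta$.

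*The nondegenerate case.* By Lemma 6, $\mathcal H$ has no kernel. It is nonnegative and is a compact perturbation of $\mathcal H_0$, so it is positive definite. The instantons are then isolated. We may take $X_i=\emptyset$, with one chart for each instanton modulo translations.

The implicit function theorem gives an exact solution of (1) on $\Lambda$ within $O(e^{-cR})$ of $u$. It is positive, because it is a null vector of $r-S$ with $u_0>0$ and $(r-S)'>0$. We may therefore use (15) in (18).

By (6), the product of the nonzero eigenvalues of $1-r^{-1}S$ is $D_0(u,Su)/(u_0^2\prod_xr_x)$. After division by $\Delta$, this tends to $\mathcal D_T$. Hence

$$\mathcal B\to\frac1{\sqrt{2|\mathcal D_L|}}\left[\frac{\mathcal D_T}{m^2(u,Su)}\right]^{\beta/2}.$$

With (5) and (19), this is (17).

### B. Infinite volume

The next lemma completes the proof of the Theorem. It shows that $\mathcal N_L(E)$ lies between $\mathcal N_R(E+N^{-2})$ and $\mathcal N_R(E-N^{-2})$, up to a negligible error.

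**Lemma 8.** For large $N$, all $L,L'\ge R$ and $|E'-E|\le N^{-2}$,

$$\mathcal N_L(E')\le\mathcal N_{L'}(E'-N^{-2})+e^{-bI(E)-cN}.$$

*Proof.* Set to zero every $N\times N$ block whose norm exceeds a large constant. The mean rank of this change, per site, is at most $e^{-bI(E)-N}$. We may thus assume $\|H\|\le C$.

By Lemma 1(c), we can choose $E_1\in(2,E)$ with $2I(E_1)>I(E)$. Fix a large $R_0$. Call $x$ *bad* if $H$, restricted to the cube of radius $R_0$ around $x$, has an eigenvalue above $E_1$. By (13), this has probability at most $e^{-bI(E_1)+o(N)}$.

Let $\mathsf G$ be the set of good sites. Average the quadratic form of $H$ over its restrictions to all cubes of side $R_0$. This multiplies each block by $1+O(1/R_0)$. On any such cube that meets $\mathsf G$, the restriction is at most $E_1$. Hence

$$H_{\mathsf{GG}}\le E_1+C/R_0\le E-c .$$

Delete each bad site $x$ for which there is a bad site $z$ with $2R_0<|x-z|_\infty\le R/4$. The two events are independent, so a site is deleted with probability at most $R^de^{-2bI(E_1)+o(N)}$. Each deletion changes the eigenvalue count by at most $N$. The total effect is within the stated error.

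The remaining bad sites form a set $\mathsf B$. It consists of clusters of diameter at most $2R_0$, at mutual distances greater than $R/4$. The number of eigenvalues above $E'$ now equals the number of positive eigenvalues of

$$Y(E')=H_{\mathsf{BB}}-E'+H_{\mathsf{BG}}(E'-H_{\mathsf{GG}})^{-1}H_{\mathsf{GB}},$$

and $dY/dE'\le-1$.

Expand the resolvent in powers of $(H_{\mathsf{GG}}+C)/(E'+C)$. Stop at an order $cR$, small enough that the resulting matrix $\tilde Y$ has range below $R/8$. Then $\|Y-\tilde Y\|\le\epsilon_N$, where $\epsilon_N=Ce^{-cR}\ll N^{-2}$.

The matrix $\tilde Y$ is block diagonal over the clusters. Each cluster and its block are determined by the entries of $H$ within distance $R/4+3R_0$ of the first site of the cluster. Therefore the mean number per site of eigenvalues of $\tilde Y$ above $-\epsilon_N$ is the same on every torus of side at least $R$.

On each torus, that count is at least the number of positive eigenvalues of $Y(E')$. It is at most the number of positive eigenvalues of $Y(E'-2\epsilon_N)$. ∎

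### C. The band edge

**Proposition 1.** As $E\downarrow2$, the action $I(E)$ lies between two positive multiples of $(E-2)^{(6-d)/4}$ if $d<6$. It tends to a positive limit if $d\ge6$.

*Proof.* Put $\mu=1-m^2\asymp(E-2)^{1/2}$. Then

$$J_2(v)=\mu\|v\|_2^2+m^2(v,(1-S)v)-\sum_x\frac{v_x^3}{1+v_x},$$

and $(v,(1-S)v)\asymp\|\nabla v\|_2^2$.

Since $I$ increases with $E$, instantons are uniformly bounded near the edge. Hence $I\asymp U$, where $U=\|u\|_3^3$. The equation $J_2(u)=0$ gives $\|\nabla u\|_2^2\le CU$ and $\|u\|_2^2\le U/\mu$.

For $d\le6$, the Gagliardo–Nirenberg inequality reads $U\le C\|\nabla u\|_2^{d/2}\|u\|_2^{3-d/2}$. It holds on the lattice by multilinear interpolation, and it yields $U\ge c\mu^{(6-d)/2}$. For $d\ge6$, Sobolev's inequality gives $\|u\|_3\le\|u\|_{2d/(d-2)}\le C\|\nabla u\|_2$, so $U\ge c$.

For the upper bound take $v_x=t\mu h(\sqrt\mu\,x)$, with $h\ge0$ a fixed smooth bump. Then $J_2(v)\le\mu^{3-d/2}(Ct^2-ct^3)$, which is negative for a large fixed $t$. Also $J_1(v)\le C\mu^{3-d/2}$. ∎

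Lamacraft and Simons found the same exponent by a formal instanton calculation for the gap edge of a disordered superconductor [16].

### D. Nondegenerate and degenerate instantons

**Proposition 2.**

(a) If $s(0)>s(x)$ for all $x\ne0$, then all instantons are nondegenerate for large enough $E$.

(b) If $d=1$ and $s(0)=s(\pm1)=1/3$, then $\theta=1/2$ and $k=0$ for every $E>2$.

*Proof.* (a) Let $m\to0$. A test function on one site gives $I\le1/(2m^2s(0))$, and so $\|u\|_\infty\le Cm^{-2}$. Summing (1) gives $\sum_xu_x/(1+u_x)=m^2\|u\|_1$. Hence

$$\sum_x\ln(1+u_x)\le m^2\|u\|_1\big[1+\ln(1+\|u\|_\infty)\big]=o(\|u\|_1).$$

With (5), this yields

$$I=\big(\tfrac12+o(1)\big)\|u\|_1=\frac{1+o(1)}{2m^2(q,Sq)}.$$

Therefore $(q,Sq)\ge s(0)-o(1)$. So $q$ concentrates on one site, say $0$, and $m^2\|u\|_1\to1/s(0)$.

For $x\neq0$, Eq. (1) now gives $u_x/(1+u_x)\le s(x)/s(0)+o(1)\le1-c$. Thus $g_x=m(1+u_x)\to0$ uniformly in $x\ne0$. By interlacing, $gSg$ has at most one eigenvalue in $[1,\infty)$. It has one strictly above $1$, because $(u,J''(u)u)<0$. So $J''(u)$ is invertible.

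(b) Define $\gamma>0$ by $1+2\cosh\gamma=3/m^2$. Substitution shows that

$$u_x=\frac{2\sinh\gamma\,\sinh(\gamma/2)}{\cosh\gamma(x-x_0)+\cosh(\gamma/2)}$$

solves (1) for every real $x_0$. Similar sliding solutions are known for saturable lattices [17].

Regard (1) as an invertible map $(u_{x-1},u_x)\mapsto(u_x,u_{x+1})$. It has a hyperbolic fixed point at zero. The family above fills the positive branch of its one-dimensional stable manifold. So the family contains every positive $\ell^2$ solution.

The action is constant along a curve of critical points, so all members of the family are instantons. The kernel of the Jacobi matrix $J''(u)$ is at most one-dimensional. By Lemma 6, $\varphi-I$ vanishes on a smooth curve and is nondegenerate across it. The sum in (19) is then of order $b^{1/2}$. ∎

## IV. Discussion

Formula (17) has the structure found in Ref. [4]. Take $n$ commuting replicas, and let one of them follow the instanton $g$ while the others stay at $m$. The modes split into three groups.

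| Modes | Number per site | At $n=0$ | Operator |
|---|---|---|---|
| within the chosen replica | $1$ | $1$ | $1-g^2S$ |
| between it and the others | $\beta(n-1)$ | $-\beta$ | $1-mgS$ |
| among the others | $n-1+\frac\beta2(n-1)(n-2)$ | $\beta-1$ | $1-m^2S$ |

A formal Gaussian integration gives $|\mathcal D_L|^{-1/2}\mathcal D_T^{\beta/2}$, as in (17). The zero modes in the second group span a coset space.

The numerical factor is $\Gamma(\beta/2)=(2/\beta)\Gamma(1+\beta/2)$, and $\Gamma(1+\beta/2)$ equals $\sqrt\pi/2$, $1$ and $2$ in the three ensembles. These are the slopes at $n=0$ of the coset factors $G_n^1$, $F_n^1$ and $E_n^1$ of Ref. [4]. The orthogonal and symplectic groups are exchanged relative to that paper, because its replicas are fermionic. The Theorem thus confirms this counting of modes for a saddle point that is localized in an infinite system.

For a single site, $u=m^{-2}-1$. The right side of (17) then reduces, for $\beta=2$, to

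$$\frac{1}{2\pi N(E^2-4)^{3/2}}\exp\Big[-N\int_2^E\sqrt{t^2-4}\,dt\Big],$$

which is the known tail of the unitary ensemble [5].

The Theorem concerns Gaussian entries and the integrated density of states, and it takes $N\to\infty$ at fixed $E$. Proposition 1 describes the action after that limit. It suggests that for $d<6$ the tail merges with the band at $E-2\sim N^{-4/(6-d)}$, but our estimates are not uniform in that range. We have also not determined, for a general profile, the set of energies at which the instantons are nondegenerate.

## Appendix: The average of the determinant

### 1. Norm and concentration

For a real symmetric $n\times n$ matrix with independent centred Gaussian entries, Bandeira and van Handel [18] bound the mean norm by $(1+\epsilon)(2\sigma+C_\epsilon\sigma_*\sqrt{\ln n})$. Here $\sigma^2$ is the largest row sum of the variances, and $\sigma_*^2$ is the largest variance. On $\Lambda$ this gives $\langle\|H\|\rangle\le2+o(1)$ for $\beta=1$.

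For $\beta=2,4$, the even absolute moments of each entry are at most those of a real Gaussian of the same variance. Expanding over closed walks bounds $\langle\operatorname{tr}H^{2p}\rangle$ by its real counterpart. Taking $p\asymp\ln^2N$ gives the same bound on the mean norm. By Gaussian concentration, for any fixed $\varepsilon>0$ and large $N$,

$$\operatorname{Prob}(\|H\|>2+t)\le e^{-cNt^2}\qquad(t\ge\varepsilon).\tag{A1}$$

The same bound holds for the submatrix $H_1$.

Let $E\ge2+4\varepsilon$ and $f(t)=\ln\max(|E-t|,\varepsilon)$. Let $0\le\chi\le1$ be a Lipschitz function of $\|H_1\|$, equal to one below $2+\varepsilon$ and to zero above $2+2\varepsilon$. Write $G=(E-H_1)^{-1}$. With $\Pi_x$ the projection on site $x$, put

$$G_x=N^{-1}\operatorname{tr}\Pi_xG,\qquad T_{xz}=N^{-1}\operatorname{tr}\Pi_xG\Pi_zG .$$

We prove the following statements, locally uniformly in $E$:

$$\big\langle e^{p\operatorname{tr}f(H_1)}\big\rangle\le e^{pNK\ell+C_pK}\qquad\text{for fixed }p>0,\tag{A2}$$

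$$\mathcal Z\equiv\big\langle\chi\det(E-H_1)^\beta\big\rangle=(1+o(1))\,e^{2bK\ell}\,m^{\beta K}\,\Delta^{1-3\beta/2},\tag{A3}$$

$$\operatorname{Prob}\big(\max_x|G_x-m|>N^{-1/3}\big)\le e^{-cN}.\tag{A4}$$

As a function of the underlying standard Gaussians, $\operatorname{tr}f(H_1)$ is $C\sqrt K$-Lipschitz. So its centred exponential moments are at most $e^{Cp^2K}$, and $\ln\mathcal Z=\beta\langle\operatorname{tr}f(H_1)\rangle+O(K)$. In particular, (A2) follows from (A3).

It also follows that the tilted density $\chi\det(E-H_1)^\beta/\mathcal Z$ has $L^2$ norm at most $e^{CK}$. On the support of $\chi$, the quantities $G_x$ and $T_{xz}$ agree with $C/N$-Lipschitz functions. Under the tilted measure, their root mean square distance from the untilted means of these functions is therefore $O(\sqrt K/N)$. All these bounds are uniform for $2+4\varepsilon\le E\le N^2$.

### 2. Integration by parts

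Let $S\circ Q$ denote $Q$ with each block multiplied by $S_{xz}$. For a fixed Hermitian $Q$, in all three ensembles,

$$\langle H_1QH_1\rangle=\sum_{x,z}\Pi_x\,\frac{S_{xz}}N\operatorname{tr}\Pi_zQ+\frac{2/\beta-1}N\,S\circ Q,\qquad\langle H_1\operatorname{tr}QH_1\rangle=\frac2{\beta N}\,S\circ Q .$$

Use $EG=1+H_1G$ and integrate by parts under the tilted measure, whose averages we denote by a bar. Terms containing a derivative of $\chi$ are $O(e^{-cN})$. By translation invariance, $\bar G=\overline{G_x}$ does not depend on $x$. Concentration lets us factorize products, and we obtain

$$E\bar G=1-\frac1N+\bar G^2+\frac{2/\beta-3}{NK}\operatorname{tr}S\bar T+O(KN^{-2}),$$

$$E\bar T=\bar G+\bar G\bar T+\bar GS\bar T+O(K^CN^{-1}).$$

The coefficient $2/\beta-3$ consists of $2/\beta-1$ from the derivative of $G$, and $-2$ from the derivative of the determinant.

At $E=N^2$ we have $\bar G\approx1/E$. By continuity, $\bar G$ follows the root $m$ on the whole interval. Thus $\bar G=m+O(1/N)$, which together with concentration gives (A4). The second equation gives

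$$\bar T=m^2(1-m^2S)^{-1}+O(K^C/N).$$

Insert this into the first equation and use $(E-2m)^{-1}=-d\ln m/dE$. Then

$$\frac{d\ln\mathcal Z}{dE}=\beta NK\bar G=\frac d{dE}\Big[\beta NK\ell+\beta K\ln m+\Big(1-\frac{3\beta}2\Big)\ln\Delta\Big]+O\Big(\frac{K^C}{NE}\Big).$$

At $E=N^2$, both $\ln\mathcal Z$ and the square bracket equal $\beta K(N-1)\ln E+o(1)$. Integrating down from that energy proves (A3). ∎

## References

1. I. M. Lifshitz, Adv. Phys. **13**, 483 (1964); B. I. Halperin and M. Lax, Phys. Rev. **148**, 722 (1966); J. Zittartz and J. S. Langer, Phys. Rev. **148**, 741 (1966).
2. J. L. Cardy, J. Phys. C **11**, L321 (1978); E. Brézin and G. Parisi, J. Phys. C **13**, L307 (1980).
3. S. Yaida, *Instanton calculus of Lifshitz tails*, arXiv:1205.0005; E. Rozas Garcia and J. Hofmann, *Fluctuation corrections to Lifshitz tails in disordered systems*, arXiv:2311.14785.
4. A. Kamenev and M. Mézard, Phys. Rev. B **60**, 3944 (1999).
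5. P. J. Forrester, *Spectral density asymptotics for Gaussian and Laguerre β-ensembles in the exponentially small region*, arXiv:1111.1350.
6. Y. V. Fyodorov, *The N-channel white-noise Schrödinger operator in all three Dyson classes. I*, arXiv:2611.21067.
7. F. Wegner, Phys. Rev. B **19**, 783 (1979).
8. F. Constantinescu, G. Felder, K. Gawędzki and A. Kupiainen, J. Stat. Phys. **48**, 365 (1987); M. Disertori, H. Pinson and T. Spencer, Commun. Math. Phys. **232**, 83 (2002); R. Peled, J. Schenker, M. Shamis and S. Sodin, *On the Wegner orbital model*, arXiv:1608.02922.
9. J. Husson, *Large deviations for the largest eigenvalue of matrices with variance profiles*, Electron. J. Probab. **27** (2022); R. Ducatez, A. Guionnet and J. Husson, *Large deviation principle for the largest eigenvalue of random matrices with a variance profile*, preprint (2024).
10. Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004); A. Auffinger, G. Ben Arous and J. Černý, Commun. Pure Appl. Math. **66**, 165 (2013).
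11. C. Sabot, P. Tarrès and X. Zeng, Ann. Probab. **45**, 3967 (2017).
12. Z. Nehari, Trans. Amer. Math. Soc. **95**, 101 (1960); P.-L. Lions, Ann. Inst. H. Poincaré C **1**, 109 (1984).
13. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Theorem 6.2.
14. E. Bierstone and P. D. Milman, Publ. Math. IHÉS **67**, 5 (1988), Section 6.
15. V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, *Singularities of Differentiable Maps*, Vol. II (Birkhäuser, 1988), Chapter 7.
16. A. Lamacraft and B. D. Simons, Phys. Rev. Lett. **85**, 4783 (2000).
17. A. Khare, K. Ø. Rasmussen, M. R. Samuelsen and A. Saxena, J. Phys. A **38**, 807 (2005).
18. A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016), Theorem 1.1.
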